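\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\AS}{\mathfrak S}
\newcommand{\Data}{\mathfrak L}
\newcommand{\cost}{\mathcal C}
\newcommand{\TT}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\operatorname{id}}

\begin{document}
\title{The times at which transport equations preserve\\
high-dimensional approximation spaces\\ of artificial neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
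Beneventano, Cheridito, Jentzen, and von Wurstemberger showed that a linear transport equation with a suitably approximable Lipschitz drift preserves the class of Lipschitz functions which artificial neural networks (ANNs) approximate without the curse of dimensionality. We ask at which times this class is preserved, that is, mapped onto itself, if no approximability of the drift is assumed. We determine all possible sets of such times: they are the groups $\{t\in\R\colon \dist(t,p_n\Z)\text{ decays polynomially in }n\}$ for bounded positive sequences $(p_n)$. The whole line occurs if and only if the drift is approximable, and all other sets have Hausdorff dimension zero. In particular, preservation at two times forces preservation at all times precisely when their ratio is neither rational nor a Liouville number. If the ratio has irrationality exponent $\mu$, and the two flow maps and their inverses are approximable with cost exponent $r$, then the drift is approximable with cost exponent $(\mu+1)r+1$. The factor $\mu+1$ is optimal. The lower bounds are unconditional and allow arbitrary depth and arbitrary real weights.
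\end{abstract}

\tableofcontents

\section{Introduction}

A number of theorems now state that ANNs approximate solutions of high-dimensional partial differential equations (PDEs) with polynomially many parameters, provided that they approximate the coefficients and the initial values in this way (cf., e.g., \cite{JSW,BCJW}). For linear transport equations, approximation rates of solutions have also been derived from smoothness \cite{LP} and from compositional sparsity \cite{Dahmen} of the data. In all of these results information passes from the coefficients to the solution.

Beneventano et al.\ \cite{BCJW} express this principle as the invariance of an approximation space under the flow of a transport PDE. Their formulation leads to a converse question. If the solution operator preserves the space, must the drift belong to it? More generally, can the space be preserved at some times and not at others, and which sets of times arise? We answer these questions completely. To state the answers we first recall the setting of \cite{BCJW}.

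\begin{definition}[ANNs]
An ANN with layer dimensions $l_0,\dots,l_L\in\N$ is a tuple of affine maps $A_k\colon\R^{l_{k-1}}\to\R^{l_k}$, $k\in\{1,\dots,L\}$. It has $\sum_{k=1}^L l_k(l_{k-1}+1)$ parameters and realizes the function $A_L\circ\mathfrak R\circ A_{L-1}\circ\dots\circ\mathfrak R\circ A_1$, where $\mathfrak R$ applies $u\mapsto u_+=\max\{u,0\}$ to each coordinate. We use the same symbol for an ANN and its realization.
\end{definition}

We fix $\kappa\in[1,\infty)$ for the entire paper. We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and we put
\[
v(x)=1+|x|^\kappa,\qquad w(x)=1+|x|,\qquad \|F\|=\sup_x\frac{|F(x)|}{v(x)}.
\]

\begin{definition}[Costs, rates, and the approximation space]
For $F\in C(\R^k,\R^l)$ let $\cost(F,\varepsilon)\in\N\cup\{\infty\}$ be the least number of parameters of an ANN $\Psi$ with $\|F-\Psi\|\le\varepsilon$. The rate of a sequence $F=(F_d)_{d\in\N}$ with $F_d\in C(\R^d,\R^{l_d})$ is
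\[
\rho(F)=\inf\bigl\{r\ge0\colon \exists K\ \forall d\in\N,\ \varepsilon\in(0,1]\colon\ \cost(F_d,\varepsilon)\le Kd^K\varepsilon^{-r}\bigr\}\in[0,\infty].
\]
We denote by $\AS$ the set of sequences of finite rate. We denote by $\Data$ the set of $g\in\AS$ with $g_d\in C^1(\R^d,\R)$ for all $d$ and $\sup_d\Lip(g_d)<\infty$.
\end{definition}

The set $\AS$ is the space $\AS_{\kappa,0}$ of \cite[Definition 1.2]{BCJW}, and $\Data$ is the class of initial values in \cite[Theorem 1.3]{BCJW}. For the drifts we keep the regularity assumptions of that theorem and drop the approximability assumption.

\begin{definition}[Admissible drifts and tractable times]\label{def:adm}
A sequence $f=(f_d)_{d\in\N}$ with $f_d\in C^1(\R^d,\R^d)$ is an admissible drift if there is $c>0$ with $\Lip(f_d)\le c$ and $|f_d(0)|\le cd^c$ for all $d$. Let $\Phi^t=(\Phi_d^t)_{d\in\N}$, $t\in\R$, be the flow maps of the equations $\dot x=f_d(x)$, and let $U_tg=(g_d\circ\Phi_d^t)_{d\in\N}$. The set of tractable times of $f$ is
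\[
\TT(f)=\{t\in\R\colon U_t\Data=\Data\}.
\]
\end{definition}

The functions $u_d(t,\cdot)=g_d\circ\Phi^t_d$ are the classical solutions of
\begin{equation}\label{eq:pde}
\tfrac{\partial u_d}{\partial t}(t,x)=\tfrac{\partial u_d}{\partial x}(t,x)\,f_d(x),\qquad u_d(0,\cdot)=g_d
\end{equation}
(cf.\ \cite[Subsection 4.1]{BCJW}). Hence $t$ is tractable when, for all uniformly Lipschitz initial values, the solutions at time $t$ lie in $\AS$ if and only if the initial values do.

We say that a real sequence \emph{decays polynomially} if it is $O(n^{-\eta})$ for some $\eta>0$. For a bounded sequence $p=(p_n)_{n\in\N}\subseteq(0,\infty)$ we consider the additive group
\[
\Gamma(p)=\bigl\{t\in\R\colon (\dist(t,p_n\Z))_{n\in\N}\text{ decays polynomially}\bigr\}.
\]
Let $\langle u\rangle=\dist(u,\Z)$. Numbers $\alpha_1,\dots,\alpha_m$ are \emph{simultaneously Diophantine} if there are $\gamma,\nu>0$ with $\max_i\langle q\alpha_i\rangle\ge\gamma q^{-\nu}$ for all $q\in\N$. For $m=1$ this means that $\alpha_1$ is neither rational nor a Liouville number.

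\begin{theorem}[Classification of tractable times]\label{thm:main}
The following statements hold.
\begin{enumerate}[(i)]
\item An admissible drift $f$ satisfies $\TT(f)=\R$ if and only if $f\in\AS$. Otherwise $\TT(f)$ has Hausdorff dimension zero.
\item The sets $\TT(f)$ with admissible $f$ are exactly the groups $\Gamma(p)$. Each of them is attained by divergence-free drifts $f_d\in C^2(\R^d,\R^d)$ for which $f_d$, $Df_d$, and $D^2f_d$ are bounded uniformly in $x$ and $d$.
\item Let $m\in\N$ and $t_0,\dots,t_m\in\R$ with $t_0\ne0$. Then the implication
\[
\{t_0,\dots,t_m\}\subseteq\TT(f)\quad\Longrightarrow\quad f\in\AS
\]
holds for all admissible $f$ if and only if $t_1/t_0,\dots,t_m/t_0$ are simultaneously Diophantine.
\end{enumerate}
\end{theorem}

For example, if $1$ and $\sqrt2$ are tractable, then every time is. On the other hand, the choice $p_n=1$ gives a PDE whose tractable times are exactly the integers. If $p_n=2^{-k!}$ for $n=2^{(k+1)!}$, $k\in\N$, and $p_n=1/n$ for all other $n$, then $\Gamma(p)$ has dimension zero but contains all dyadic rationals and all sums $\sum_{k\in J}2^{-k!}$, $J\subseteq\N$. The curse of dimensionality can thus be absent on an uncountable dense set of times and present at almost every time.

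Our second result quantifies item (iii) for two times. The irrationality exponent of $\alpha\in\R\setminus\mathbb Q$ is
\[
\mu(\alpha)=1+\limsup_{q\to\infty}\frac{\log(1/\langle q\alpha\rangle)}{\log q}\in[2,\infty].
\]
It equals $2$ for almost every $\alpha$ and is infinite exactly for Liouville numbers.

\begin{theorem}[Optimal factor in the loss of rate]\label{thm:rate}
Let $\alpha\in\R\setminus\mathbb Q$ and $r\in(0,\infty)$. Every admissible drift with
\begin{equation}\label{eq:snap}
\max\{\rho(\Phi^1),\rho(\Phi^{-1}),\rho(\Phi^\alpha),\rho(\Phi^{-\alpha})\}\le r
\end{equation}
satisfies $\rho(f)\le(\mu(\alpha)+1)r+1$. There is an admissible drift which satisfies \eqref{eq:snap} and $\rho(f)\ge(\mu(\alpha)+1)r$.
\end{theorem}

Theorem \ref{thm:main} combines Corollary \ref{cor:converse}, Theorem \ref{thm:structure}, Lemma \ref{lem:dim}, Theorem \ref{thm:real}, and Corollary \ref{cor:finite}. Theorem \ref{thm:rate} combines Propositions \ref{prop:two} and \ref{prop:sharp}. We do not know whether the summand $1$ in its upper bound is needed.

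In our notation, \cite[Theorem 1.3]{BCJW} yields $U_t\Data\subseteq\Data$ for $t\in[0,T]$ when $f$ belongs to a subset $\AS_{\kappa,\delta}\subseteq\AS$, $0<\delta<1/\kappa$, which is defined by a growth condition on the approximating ANNs. Corollary \ref{cor:converse} shows that $f\in\AS$ is necessary and sufficient for this conclusion. At an individual time, Definition \ref{def:adm} asks for equality rather than inclusion. The two are equivalent for small times. They are equivalent for all times if $\kappa>1$ and $\Lip(Df_d)$ grows at most polynomially (Proposition \ref{prop:inverse}). For $\kappa>1$ and such drifts, Theorem \ref{thm:main} therefore also classifies the sets $\{t\colon U_t\Data\subseteq\Data\}$. We leave open whether the equivalence holds in the remaining cases.

We know of no earlier work on $\TT(f)$, but the role of Diophantine conditions has precedents in regularity theory. The closest is due to Eynard-Bontemps \cite{EB}, who proves that smoothness of a one-dimensional flow at the times $1,\alpha_1,\dots,\alpha_m$ forces smoothness of the vector field precisely in the simultaneously Diophantine case. Theorem \ref{thm:main}(iii) is a counterpart for ANN complexity in unbounded dimension. Liouville numbers also govern the snapshot problem for the wave equation \cite{GKCW}, and Keleti \cite{Keleti} relates the analogous question for differences of periodic functions to thin sets of harmonic analysis. Sch\"otz and Siebel \cite[Subsection 3.3]{SS} observe that two flow maps with an irrational ratio of times determine a Lipschitz drift. They also conjugate a translation flow by a periodic map to hide a drift from equidistant observations, a device that we use in Section \ref{sec:constr}. Worst-case description costs of final maps, paths, and fields are compared in \cite{Paths}, for smoothness classes in a fixed dimension.

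Section \ref{sec:calc} provides the ANN calculus that we need. Section \ref{sec:flow} relates the costs of drifts, flow maps, and solutions. Section \ref{sec:arith} shows that every $\TT(f)$ has the form $\Gamma(p)$. Section \ref{sec:constr} constructs a drift for every $\Gamma(p)$ and proves the optimality statements.

\section{ANN calculus in weighted supremum norms}\label{sec:calc}

Subsection \ref{ss:elem} collects elementary constructions. Subsection \ref{ss:long} estimates long compositions without any growth assumption on the approximating ANNs. Subsection \ref{ss:bool} supplies the functions behind our lower bounds. From now on $C$ denotes constants which may change from line to line. They may depend on $\kappa$ and on fixed data, such as a drift, a time, or a given sequence, but not on dimensions, accuracies, or summation indices.

\subsection{Elementary constructions}\label{ss:elem}

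\begin{lemma}[Sequential computations]\label{lem:calc}
\leavevmode
\begin{enumerate}[(i)]
\item A composition of ANNs with $P_1,\dots,P_m$ parameters is realized by an ANN with at most $4\sum_jP_j$ parameters.
\item Suppose that a computation stores at most $n$ real numbers and has $m$ steps. Each step applies an affine map, or an ANN with $P_j$ parameters, to some of the stored numbers. Then the computation is realized by an ANN with at most $Cn^2(m+\sum_jP_j)$ parameters, where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), insert $x=\mathfrak R(x)-\mathfrak R(-x)$ between consecutive ANNs. This at most doubles their input and output dimensions. The same identity carries $n$ numbers past an ANN by adding at most $2n$ units to each layer, which multiplies the number of parameters by at most $(2n+1)^2$. An affine step needs $O(n^2)$ parameters. Hence (ii) follows from (i).
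\end{proof}

Minima, maxima, absolute values, and truncations of real numbers are realized exactly by ANNs of bounded size. We also use the following results of Yarotsky \cite{Yar} and Elbr\"achter et al.\ \cite[Section III]{EPGB}. The ANNs in \cite{EPGB} have bounded width, so the bounds hold for our parameter count.

\begin{lemma}[Products and cosines]\label{lem:prod}
There is an absolute constant $C$ such that for all $\eta\in(0,\frac12)$ and $a,R>0$ the following holds. Multiplication on $[-1,1]^2$ is approximated uniformly within $\eta$ by an ANN with at most $C\log(1/\eta)$ parameters. The function $\xi\mapsto\cos(a\xi)$ on $[-R,R]$ is approximated uniformly within $\eta$ by an ANN with at most $C(\log^2(1/\eta)+\log\lceil aR\rceil)$ parameters.
\end{lemma}

\subsection{Long compositions}\label{ss:long}

Put $b=4\kappa+4$. The next result combines a truncation with the standard telescoping estimate in terms of partial compositions (cf., e.g., \cite[Remark 2.1]{Dahmen}).

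\begin{prop}[Stable compositions]\label{prop:chain}
Let $n,m\in\N$ and $B\ge\max\{2,n\}$. Let $G_1,\dots,G_m\colon\R^n\to\R^n$ satisfy, for all $1\le i\le j\le m$,
\[
\Lip(G_j\circ\dots\circ G_i)\le B\qquad\text{and}\qquad w\circ G_j\circ\dots\circ G_i\le Bw.
\]
Then for all $\varepsilon\in(0,1]$
\begin{equation}\label{eq:chain}
\cost(G_m\circ\dots\circ G_1,\varepsilon)\le28n^2+4\sum_{j=1}^m\cost\Bigl(G_j,\frac{\varepsilon}{mB^b}\Bigr).
\end{equation}
If the right-hand side is finite, the bound is achieved by an ANN $\Psi$ with $v\circ\Psi\le B^{3\kappa}v$.
\end{prop}

\begin{proof}
Assume that the right-hand side is finite. Let $\Psi_j$ be ANNs of least size with $\|\Psi_j-G_j\|\le\theta:=\varepsilon/(mB^b)$. If $\kappa=1$, put $Y=\R^n$. If $\kappa>1$, put $Y=[-R,R]^n$ with $R=(6B/\varepsilon)^{1/(\kappa-1)}$. The nearest point projection $\Pi$ onto $Y$ is an ANN with at most $7n^2$ parameters, and $|\Pi x|\le|x|$. By Lemma \ref{lem:calc}(i), the ANN $\Psi=\Psi_m\circ\dots\circ\Psi_1\circ\Pi$ has the required size.

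For $y\in Y$ we have
\begin{equation}\label{eq:window}
\varepsilon v(y)\le B^{\kappa+3}w(y).
\end{equation}
This is clear for $\kappa=1$, and for $\kappa>1$ it follows from $v(y)\le(\sqrt nR)^{\kappa-1}w(y)$. Moreover, since $v\le w^\kappa\le2^\kappa v$ and $4B\le B^3$,
\begin{equation}\label{eq:wv}
w(x')\le2Bw(x)\quad\Longrightarrow\quad v(x')\le B^{3\kappa}v(x).
\end{equation}
Let $y_0=y\in Y$ and $y_j=\Psi_j(y_{j-1})$. Suppose that $w(y_i)\le2Bw(y)$ for all $i<j$. Telescoping, \eqref{eq:wv}, and \eqref{eq:window} give
\begin{align*}
|y_j-(G_j\circ\dots\circ G_1)(y)|&\le B\sum_{i=1}^j|\Psi_i(y_{i-1})-G_i(y_{i-1})|\\
&\le m\theta B^{3\kappa+1}v(y)=\varepsilon B^{-\kappa-3}v(y)\le\min\{\varepsilon v(y),w(y)\}.
\end{align*}
Thus $w(y_j)\le2Bw(y)$, and by induction the estimate holds for every $j$. This proves the error bound on $Y$. It also shows that $w\circ\Psi\le2Bw$ on $\R^n$, so \eqref{eq:wv} gives the last assertion. Finally, if $x\notin Y$, then $\kappa>1$ and $|x|>R\ge1$. The error at $x$ is then at most $3Bw(x)\le6B|x|\le\varepsilon|x|^\kappa$.
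\end{proof}

\subsection{Boolean functions of prescribed cost}\label{ss:bool}

For $A\subseteq\{0,1\}^k$ let $\chi(A)$ be the least number of parameters of an ANN which agrees with $\mathbf 1_A$ on $\{0,1\}^k$. The following lemma adapts the usual proof of the size hierarchy for Boolean circuits.

\begin{lemma}[A hierarchy of costs]\label{lem:hier}
There are $k_0\in\N$ and $C$ such that for all integers $k\ge k_0$ and $1\le n\le2^{k/5}$ there is $A_{k,n}\subseteq\{0,1\}^k$ with $n\le\chi(A_{k,n})\le Ck^2n$.
\end{lemma}

\begin{proof}
We use a theorem of Goldberg and Jerrum \cite{GJ} (see \cite[Theorem 8.4]{AB}). It states that a class of $\{0,1\}$-valued functions which has $W$ real parameters, and is evaluated by an algorithm with at most $S$ arithmetic operations and comparisons, has VC dimension $O(WS)$.

Let $P=\lfloor2^{k/5}\rfloor$, with $k$ so large that $P\ge k$. Consider the architecture with $P$ ordered units in which each unit, and the affine output, is connected to all inputs and all earlier units. It contains every scalar ANN on $\R^k$ with at most $P$ parameters, and it has $W,S=O(P^2)$. Thresholding these ANNs at $\frac12$ therefore gives a class of VC dimension $O(2^{4k/5})$. For large $k$ this class does not shatter $\{0,1\}^k$. Hence some set $A$ has $\chi(A)>2^{k/5}$.

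On $\{0,1\}^k$ the Hamming distance to a fixed vertex $a$ is an affine function. Thus $\mathbf 1_{\{a\}}$ is computed by a single unit. Lemma \ref{lem:calc}(ii) and the bound $\chi\ge k+1$ show that adding a point to a set multiplies $\chi$ by at most $Ck^2$. Start with the empty set, for which $\chi=k+1$, and add the points of $A$ one by one. The first set with $\chi\ge n$ has the required properties.
\end{proof}

\section{Flow maps in approximation spaces}\label{sec:flow}

In this section $f$ is an admissible drift with constant $c$. We first express tractability in terms of flow maps (Subsection \ref{ss:op}). We then pass from the drift to the flow (Subsection \ref{ss:euler}) and from two times back to the drift (Subsection \ref{ss:two}). Subsection \ref{ss:inv} treats the inversion of flow maps.

\subsection{Flow maps and solution operators}\label{ss:op}

\begin{lemma}[Flow estimates]\label{lem:flow}
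For every $T\ge1$ there is $a\ge1$ such that, with $B=(2d)^a$, we have for all $d\in\N$ and $s,t\in[-2T,2T]$
\begin{gather*}
\Lip(\Phi^t_d)\le B,\qquad w\circ\Phi^t_d\le Bw,\\
\|\Phi^t_d-\Phi^s_d\|\le B|t-s|,\qquad\|\Phi^t_d-\id-tf_d\|\le Bt^2.
\end{gather*}
\end{lemma}

\begin{proof}
Gronwall's inequality gives $\Lip(\Phi^t_d)\le e^{c|t|}$ and $|f_d(\Phi_d^tx)|\le e^{c|t|}|f_d(x)|$. Integrating the differential equation then gives
\[
|\Phi_d^tx-\Phi_d^sx|\le e^{2cT}|t-s||f_d(x)|,\qquad|\Phi_d^tx-x-tf_d(x)|\le ce^{2cT}t^2|f_d(x)|.
\]
It remains to use $|f_d(x)|\le cd^cw(x)$ and $w\le2v$.
\end{proof}

Whenever $T$ has been specified below, $B$ has the meaning of Lemma \ref{lem:flow}.

\begin{prop}[Reduction to flow maps]\label{prop:red}
For $t\in\R$ and $g\in\Data$ we have $\rho(U_tg)\le\max\{\rho(g),\rho(\Phi^t)\}$. Moreover, $U_t\Data\subseteq\Data$ if and only if $\Phi^t\in\AS$. Consequently,
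\begin{equation}\label{eq:T}
\TT(f)=\{t\in\R\colon\Phi^t\in\AS\text{ and }\Phi^{-t}\in\AS\}.
\end{equation}
\end{prop}

\begin{proof}
Assume that $\Phi^t\in\AS$. Let $T=\max\{1,|t|\}$ and $L=1+\sup_d\Lip(g_d)$. Proposition \ref{prop:chain} with $m=1$ gives an ANN $\Psi$ with $\|\Psi-\Phi^t_d\|\le\varepsilon/(2L)$ and $v\circ\Psi\le B^{3\kappa}v$. If $\tilde g$ is an ANN with $\|\tilde g-g_d\|\le\varepsilon/(2B^{3\kappa})$, then $\|\tilde g\circ\Psi-g_d\circ\Phi^t_d\|\le\varepsilon$. Together with \eqref{eq:chain} and Lemma \ref{lem:calc}(i) this proves the bound on the rate. Since $\Lip(\Phi_d^t)\le e^{c|t|}$, we obtain $U_t\Data\subseteq\Data$.

Conversely, assume that $U_t\Data\subseteq\Data$. For the $i$-th coordinate $\Phi^t_{d,i}$ of $\Phi^t_d$ put
\[
K(d,i)=\sup_{\varepsilon\in(0,1]}\frac{\log\cost(\Phi^t_{d,i},\varepsilon)}{\log(2d/\varepsilon)}\in[0,\infty].
\]
Let $i(d)$ maximize $K(d,\cdot)$. The sequence $g_d(x)=x_{i(d)}$ belongs to $\Data$. Hence $U_tg\in\AS$, which means that $\sup_{d,i}K(d,i)<\infty$. We approximate each coordinate within $\varepsilon/d$ and apply Lemma \ref{lem:calc}(ii) to get $\Phi^t\in\AS$. Finally, \eqref{eq:T} follows because $U_{-t}$ is the inverse of $U_t$.
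\end{proof}

\subsection{From the drift to the flow}\label{ss:euler}

The Euler scheme is used here as in \cite[Subsection 4.3]{BCJW}. Proposition \ref{prop:chain} makes the growth condition imposed there unnecessary.

\begin{prop}[Rates of flow maps]\label{prop:euler}
For all $t\in\R$ we have $\rho(\Phi^t)\le\rho(f)+1$.
\end{prop}

\begin{proof}
Assume that $f\in\AS$. Let $T=\max\{1,|t|\}$, $m=\lceil2T^2B^{b+1}/\varepsilon\rceil$, and $\eta=\varepsilon/(2TB^b)$. If $\|\tilde f-f_d\|\le\eta$, then
\[
\bigl\|\id+\tfrac tm\tilde f-\Phi_d^{t/m}\bigr\|\le\frac{BT^2}{m^2}+\frac{T\eta}m\le\frac{\varepsilon}{mB^b}.
\]
Lemma \ref{lem:calc}(ii) and Proposition \ref{prop:chain} with $G_j=\Phi_d^{t/m}$ yield $\cost(\Phi^t_d,\varepsilon)\le Cd^2m\,\cost(f_d,\eta)$.
\end{proof}

\subsection{From two times to the drift}\label{ss:two}

Composing $m$ flow maps can amplify errors exponentially in $m$. The exact maps commute, however, so we may choose their order. We interleave forward and backward steps so that the elapsed time stays bounded. This is the one-dimensional case of Steinitz's rearrangement lemma.

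\begin{lemma}[Sums of times]\label{lem:word}
Let $T\ge1$ and $m\ge0$. Let $t_1,\dots,t_m\in[-T,T]$ have sum $t\in[-T,T]$. Then for all $d\in\N$ and $\varepsilon\in(0,1]$
\[
\cost(\Phi^t_d,\varepsilon)\le28d^2+4\sum_{j=1}^m\cost\Bigl(\Phi_d^{t_j},\frac{\varepsilon}{mB^b}\Bigr).
\]
\end{lemma}

\begin{proof}
The case $m=0$ is clear. Otherwise order the terms as follows. If the current partial sum is nonnegative, take a negative term next. If it is negative, take a nonnegative term next. These steps keep the partial sums in $[-T,T]$. Once no term of the required sign is left, the remaining partial sums move monotonically to $t$, so they also stay in $[-T,T]$.

In this order, each composition of consecutive maps $\Phi_d^{t_j}$ is a map $\Phi_d^s$ with $|s|\le2T$. Lemma \ref{lem:flow} and Proposition \ref{prop:chain} prove the claim.
\end{proof}

\begin{prop}[Recovery of the drift]\label{prop:two}
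Let $\alpha$ be irrational with $\mu(\alpha)<\infty$, let $r\in(0,\infty)$, and assume \eqref{eq:snap}. Then $\rho(f)\le(\mu(\alpha)+1)r+1$.
\end{prop}

\begin{proof}
Let $T=\max\{1,|\alpha|\}$, $\nu>\mu(\alpha)$, and $r'>r$. There is $\gamma>0$ with $\langle q\alpha\rangle\ge\gamma q^{1-\nu}$ for all $q\in\N$. Given $d$ and $\varepsilon$, put $Q=\lceil2B/\varepsilon\rceil\le3B/\varepsilon$. Dirichlet's approximation theorem gives integers $1\le q\le Q$ and $u$ such that $\tau=q\alpha-u$ satisfies
\[
\gamma Q^{1-\nu}\le|\tau|\le1/Q.
\]
Lemma \ref{lem:flow} shows that $\|\tau^{-1}(\Phi_d^\tau-\id)-f_d\|\le\varepsilon/2$. Therefore
\[
\cost(f_d,\varepsilon)\le Cd^2\,\cost(\Phi_d^\tau,\varepsilon|\tau|/2).
\]
The time $\tau$ is a sum of $m=q+|u|\le3TQ$ elements of $\{\pm1,\pm\alpha\}$. Lemma \ref{lem:word} requires the corresponding flow maps with accuracy
\[
\frac{\varepsilon|\tau|}{2mB^b}\ge\frac{\gamma\varepsilon}{6TB^bQ^\nu}\ge\frac{\varepsilon^{\nu+1}}{Cd^C}.
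\]
Hence $\cost(f_d,\varepsilon)\le Cd^C\varepsilon^{-1-(\nu+1)r'}$. Let $\nu\downarrow\mu(\alpha)$ and $r'\downarrow r$.
\end{proof}

\subsection{Inverses of flow maps}\label{ss:inv}

We emulate two classical iterations. The first is the fixed point iteration, which is also used to invert residual networks \cite{Behrmann}. The second is gradient descent under Polyak's inequality \cite{Polyak}.

\begin{prop}[Inclusion implies equality]\label{prop:inverse}
Let $t\in\R$ satisfy $U_t\Data\subseteq\Data$. Then $t\in\TT(f)$ in each of the following cases:
\begin{enumerate}[(i)]
\item $c|t|<\log2$;
\item $\kappa>1$ and $\Lip(Df_d)\le Cd^C$ for all $d$.
\end{enumerate}
\end{prop}

\begin{proof}
By Proposition \ref{prop:red} we have $\Phi^t\in\AS$, and we must show that $\Phi^{-t}\in\AS$. Fix $d$ and $\varepsilon$, and write $F=\Phi^t_d$ and $T=\max\{1,|t|\}$.

(i) The variational equation gives $\Lip(\id-F)\le\lambda:=e^{c|t|}-1<1$. Define $G(x,y)=(y+x-F(x),y)$ on $\R^{2d}$, and write its iterates as $G^i(x,y)=(X_i(x,y),y)$. Then
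\[
|X_i(x,y)-X_i(x',y')|\le|x-x'|+\frac{|y-y'|}{1-\lambda},\qquad|X_i(0,0)|\le\frac{|F(0)|}{1-\lambda}.
\]
Thus Proposition \ref{prop:chain} applies to $G_1=\dots=G_m=G$, with $B$ replaced by a constant multiple of $B$ that does not depend on $m$. Furthermore, $\cost(G,\eta)\le Cd^2\cost(F,\eta)$ for all $\eta$, and
\[
|X_m(0,y)-F^{-1}(y)|\le\lambda^m|F^{-1}(y)|\le2B\lambda^mv(y).
\]
Choosing $m$ of order $\log(2d/\varepsilon)$ gives a bound for $\cost(F^{-1},\varepsilon)$ which is polynomial in $d$ and $1/\varepsilon$.

(ii) The variational equation and Gronwall's inequality give $\Lip(DF)\le Cd^C$. Let $R=(6B/\varepsilon)^{1/(\kappa-1)}$ and $Y=[-R,R]^d$. It suffices to find an ANN of polynomial size which is uniformly within $\varepsilon$ of $F^{-1}$ on $Y$. Indeed, after we precompose it with the projection onto $Y$, its error at $y\notin Y$ is at most $3Bw(y)\le\varepsilon v(y)$.

The number
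\[
M=\max\{2,\,d,\,B,\,1/\varepsilon,\,\Lip(DF),\,|F(0)|+\sqrt dR\}
\]
is polynomially bounded in $d$ and $1/\varepsilon$. For $y\in Y$ put $V(x)=|F(x)-y|^2$ and $Z=\{V\le M^2\}$. Then $0\in Z$. Both $F$ and $F^{-1}$ are $M$-Lipschitz, so for $x\in Z$ and $|u|\le1$ we have $|x+u|\le3M^2$ and
\begin{equation}\label{eq:PL}
\tfrac2M\sqrt{V(x)}\le|\nabla V(x)|\le2M^2,\qquad|\nabla V(x+u)-\nabla V(x)|\le4M^2|u|.
\end{equation}
Let $h=M^{-8}$. Since $\Phi^t\in\AS$, Lemmas \ref{lem:calc} and \ref{lem:prod} give an ANN of size at most $M^C$ which computes $V(x)$ from $(x,y)$ within $h^2$ whenever $|x|\le3M^2$ and $y\in Y$. For $x\in Z$, forward differences with step $h$ therefore compute a vector $\nabla V(x)+e$ with
\[
|e|\le\sqrt d\,(2M^2h+2h)\le M^{-3}.
\]
Put $x'=x-(\nabla V(x)+e)/(4M^2)$ and $\gamma=1/(2M^4)$. Then $|x'-x|\le1$, and \eqref{eq:PL} yields
\[
V(x')\le V(x)-\frac{|\nabla V(x)|^2-|e|^2}{8M^2}\le(1-\gamma)V(x)+\frac{\gamma}{4M^4}.
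\]
The iteration started at $0$ thus remains in $Z$. After $\lceil4M^{10}\rceil$ steps it reaches a point with $V(x)\le M^{-4}$, so that $|x-F^{-1}(y)|\le1/M\le\varepsilon$. By Lemma \ref{lem:calc}(ii), the whole iteration is an ANN of size at most $M^C$.
\end{proof}

For $s\neq0$ the drift $sf$ is admissible and has flow maps $\Phi^{st}$. Hence
\begin{equation}\label{eq:scale}
\TT(sf)=s^{-1}\TT(f)\qquad\text{and}\qquad\rho(sf)=\rho(f).
\end{equation}

\begin{cor}[A necessary and sufficient condition on the drift]\label{cor:converse}
Let $T>0$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item $f\in\AS$;
\item $\TT(f)=\R$;
\item for all $g\in\Data$ and $t\in[0,T]$, the solutions of \eqref{eq:pde} satisfy $(u_d(t,\cdot))_{d\in\N}\in\AS$.
\end{enumerate}
\end{cor}

\begin{proof}
Proposition \ref{prop:euler} and \eqref{eq:T} show that (i) implies (ii). Clearly (ii) implies (iii). Under (iii), Proposition \ref{prop:inverse}(i) gives $s,\sqrt2s\in\TT(f)$ for small $s>0$. Since $\mu(\sqrt2)=2$, item (i) follows from \eqref{eq:T}, \eqref{eq:scale}, and Proposition \ref{prop:two}.
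\end{proof}

\section{The arithmetic structure of tractable times}\label{sec:arith}

The cost exponents of the flow maps need not be bounded on $\TT(f)$, so we sort the tractable times by their exponents. Subsection \ref{ss:closure} shows that an intractable time cannot be approximated well by short sums of times with a bounded exponent. Subsection \ref{ss:lattice} turns this into a separation by a lattice. Subsection \ref{ss:structure} arranges all these lattices in a single sequence.

\subsection{Limits of short sums}\label{ss:closure}

Let $f$ be admissible. For $j\in\N$ let $E_j$ be the set of $t\in[-j,j]$ such that
\[
\max\{\cost(\Phi_d^t,\varepsilon),\cost(\Phi_d^{-t},\varepsilon)\}\le(2d/\varepsilon)^j\qquad\text{for all }d\in\N,\ \varepsilon\in(0,1].
\]
These sets are symmetric and increase with $j$. By \eqref{eq:T} their union is $\TT(f)$. For $E\subseteq\R$ let $E^{[m]}$ be the set of sums of at most $m$ elements of $E$. Repetitions and the empty sum are allowed.

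\begin{lemma}[A closure property]\label{lem:closure}
Let $j,k\in\N$ and $|t|\le j-1$. Assume that $\dist(t,E_j^{[N^k]})\le1/N$ for all sufficiently large $N\in\N$. Then $t\in\TT(f)$.
\end{lemma}

\begin{proof}
Suppose that the assumption holds for $N\ge N_0$, and let $T=j$. Given $d$ and $\varepsilon$, put $N=\max\{N_0,\lceil4B/\varepsilon\rceil\}$. Choose $s\in E_j^{[N^k]}$ with $|s-t|\le2/N$. Then $|s|\le j$ and $\|\Phi_d^{\pm s}-\Phi_d^{\pm t}\|\le\varepsilon/2$. Lemma \ref{lem:word} gives
\[
\cost(\Phi_d^{\pm t},\varepsilon)\le\cost(\Phi_d^{\pm s},\varepsilon/2)\le28d^2+4N^k\bigl(4dN^kB^b/\varepsilon\bigr)^j.
\]
The right-hand side is polynomially bounded in $d$ and $1/\varepsilon$.
\end{proof}

\subsection{Separation by lattices}\label{ss:lattice}

The set $E$ in the next lemma may be infinite. The point is that one denominator of size $O(N)$ serves all its elements.

\begin{lemma}[A common denominator]\label{lem:lattice}
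Let $j\ge1$, $\ell\ge4$, and $N\ge4j$ be integers. Let $E\subseteq[-j,j]$ be symmetric with $1\in E$, and let $t\in[-j,j]$ satisfy
\begin{equation}\label{eq:gap}
\dist\bigl(t,E^{[N^{\ell+3}]}\bigr)>1/N.
\end{equation}
Then there is an integer $q\in[N,3N]$ with
\[
\sup_{s\in E}\dist(s,q^{-1}\Z)\le N^{-\ell}\qquad\text{and}\qquad\dist(t,q^{-1}\Z)\ge q^{-3}.
\]
\end{lemma}

\begin{proof}
We first approximate the elements of $E$ individually. For $s\in E$, Dirichlet's theorem gives integers $1\le q_s\le N$ and $u_s$ such that $\tau=q_ss-u_s$ satisfies $|\tau|\le1/N$. Since $q_s+|u_s|\le N+jN+1\le N^2$, we have $\pm\tau\in E^{[N^2]}$. If $|\tau|>N^{-\ell}$, then some multiple $m\tau$ with $|m|\le jN^\ell\le N^{\ell+1}$ lies within $1/N$ of $t$. This contradicts \eqref{eq:gap}. Hence $r_s=u_s/q_s$ satisfies
\begin{equation}\label{eq:rs}
|s-r_s|\le N^{-\ell}.
\end{equation}

Next we control the common denominator. For $E'\subseteq E$, the number $1$ and the numbers $r_s$, $s\in E'$, generate the group $q(E')^{-1}\Z$, where $q(E')$ is the least common multiple of their reduced denominators. We claim that
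\begin{equation}\label{eq:claim}
q(E')\le N^2\quad\Longrightarrow\quad\dist\bigl(t,q(E')^{-1}\Z\bigr)>\frac1{2N}.
\end{equation}
Suppose that $q(E')\le N^2$ and that $x\in q(E')^{-1}\Z$ satisfies $|x-t|\le1/(2N)$. In the finite group $q(E')^{-1}\Z/\Z$, a shortest representation of $x$ as a sum of the generators has distinct partial sums. Therefore
\[
x=r_{s_1}+\dots+r_{s_m}+u\qquad\text{with }s_i\in E',\quad m<N^2,\quad u\in\Z.
\]
Here $|u|\le(j+1)(m+1)\le(j+1)N^2$. Thus $s_1+\dots+s_m+u\in E^{[N^3]}$. By \eqref{eq:rs}, this number lies within $N^{2-\ell}\le1/(2N)$ of $x$. This contradicts \eqref{eq:gap} and proves \eqref{eq:claim}.

The conclusion of \eqref{eq:claim} forces $q(E')<N$. We have $q(\emptyset)=1$, and adding one element to $E'$ multiplies $q(E')$ by at most $N$. By induction, $q(E')<N$ for every finite $E'$. Only finitely many denominators occur, so $q_0:=q(E)<N$ as well. Now \eqref{eq:claim} gives $\langle q_0t\rangle>1/(2N)$.

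Finally, let $m=\lceil N/q_0\rceil$. Both $mq_0$ and $(m+1)q_0$ lie in $[N,3N]$. By the triangle inequality one of them, which we call $q$, satisfies $\langle qt\rangle>1/(4N)$. Hence $\dist(t,q^{-1}\Z)>1/(4Nq)\ge q^{-3}$. All $r_s$ lie in $q^{-1}\Z$, so \eqref{eq:rs} gives the other assertion.
\end{proof}

\subsection{The structure theorem}\label{ss:structure}

\begin{theorem}[Structure of the set of tractable times]\label{thm:structure}
For every admissible drift $f$ there is a bounded sequence $p\subseteq(0,\infty)$ with $\TT(f)=\Gamma(p)$.
\end{theorem}

\begin{proof}
If $\TT(f)=\{0\}$, let $p_n$ alternate between $1$ and $\sqrt2$. Otherwise, \eqref{eq:scale} and the identity $\Gamma(sp)=s\Gamma(p)$ for $s>0$ allow us to assume that $1\in\TT(f)$. Choose $j_0\ge2$ with $1\in E_{j_0}$. For $j\ge j_0$ put
\[
Q_j=\bigl\{q\in\N\colon q\ge2\text{ and }\dist(s,q^{-1}\Z)\le q^{-j}\text{ for all }s\in E_j\bigr\}.
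\]
To each pair $(q,j)$ with $q\in Q_j$ assign the index $n=(4q+2)^j$. The exponent of $2$ in $n$ is $j$, so different pairs have different indices. Moreover,
\begin{equation}\label{eq:index}
q^j\le n\le q^{4j}.
\end{equation}
Put $p_n=1/q$ for these indices and $p_n=1/n$ for all others.

Let $s\in\TT(f)$, say $s\in E_i$, and let $n$ be the index of a pair $(q,j)$. If $j\ge i$, then $\dist(s,p_n\Z)\le q^{-j}\le n^{-1/4}$. If $j<i$, then $\dist(s,p_n\Z)\le1/q\le n^{-1/(4i)}$. For all other indices $n$ the distance is at most $1/n$. Hence $s\in\Gamma(p)$.

Now let $t\notin\TT(f)$, and let $j\ge\max\{j_0,|t|+1\}$. By Lemma \ref{lem:closure}, condition \eqref{eq:gap} holds with $E=E_j$ and $\ell=2j$ for arbitrarily large $N$. For each such $N\ge4j$, let $q\in[N,3N]$ be given by Lemma \ref{lem:lattice}. Since $N^{-2j}\le q^{-j}$, we have $q\in Q_j$. By \eqref{eq:index}, the index $n$ of $(q,j)$ satisfies
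\[
\dist(t,p_n\Z)\ge q^{-3}\ge n^{-3/j}.
\]
For every large $j$ this holds for infinitely many $n$. Hence $t\notin\Gamma(p)$.
\end{proof}

\begin{lemma}[Size of the groups $\Gamma(p)$]\label{lem:dim}
If $p$ decays polynomially, then $\Gamma(p)=\R$. Otherwise $\Gamma(p)$ has Hausdorff dimension zero.
\end{lemma}

\begin{proof}
The first assertion follows from $\dist(t,p_n\Z)\le p_n$. For the second, write $\Gamma(p)$ as the union of the sets
\[
\Gamma_k=\{t\in[-k,k]\colon\dist(t,p_n\Z)\le kn^{-1/k}\text{ for all }n\},\qquad k\in\N.
\]
For every $\eta>0$ there are infinitely many $n$ with $p_n\ge n^{-\eta}$. For these $n$, the set $\Gamma_k$ is covered by at most $2kn^\eta+3$ intervals of length $2kn^{-1/k}$. Its dimension is therefore at most $k\eta$, and $\eta$ was arbitrary.
\end{proof}

\section{Transport PDEs with prescribed tractable times}\label{sec:constr}

We now build drifts from infinitely many components. The $n$-th component has cost about $n$, and its effect on the flow cancels at all multiples of $p_n$. Subsection \ref{ss:sums} determines the cost of sums of such components. Subsection \ref{ss:shear} realizes the groups $\Gamma(p)$. Subsection \ref{ss:opt} proves the optimality statements.

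\subsection{Costs of oscillating sums}\label{ss:sums}

For $d\in\N$ put $k=\lfloor(d-2)/2\rfloor$. Let $I_d=\N\cap[1,2^{k/5}]$ if $k\ge k_0$, and let $I_d=\emptyset$ otherwise. In the first case we write $x\in\R^d$ as $(\xi,y,z)\in\R\times\R\times\R^{2k}$, followed by one unused coordinate if $d$ is odd. Choose distinct labels $\zeta_{k,n}\in\{0,1\}^k$ for $n\in I_d$. With the sets $A_{k,n}$ of Lemma \ref{lem:hier}, define
\[
h_{d,n}(z)=\sum_{a\in\{\zeta_{k,n}\}\times A_{k,n}}\varphi(z-a),\qquad\text{where }\varphi(u)=(1-16|u|^2)_+^3.
\]
The function $\varphi$ is $C^2$ and is supported in the ball of radius $\frac14$. Its gradient and Hessian are bounded independently of the dimension. For fixed $d$, the functions $h_{d,n}$ have disjoint supports and take values in $[0,1]$.

\begin{prop}[Coefficient decay and cost]\label{prop:sums}
Let $p\subseteq(0,\infty)$ be bounded, let $\theta_n,\lambda_n\in\R$ satisfy $\sup_n|\lambda_n|/p_n<\infty$, and put
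\[
F_d(x)=\sum_{n\in I_d}\lambda_n\cos(2\pi\xi/p_n+\theta_n)\,h_{d,n}(z).
\]
\begin{enumerate}[(i)]
\item For all $d\in\N$ and $\varepsilon\in(0,1]$ we have
\[
\cost(F_d,\varepsilon)\le\bigl(2d\log(e/\varepsilon)\bigr)^C\Bigl(1+\sum_{n\colon|\lambda_n|>\varepsilon/2}n\Bigr).
\]
\item If $\rho(F)<r<\infty$, then $n|\lambda_n|^r\le C(\log(n+2))^C$ for all $n\in\N$.
\end{enumerate}
In particular, $F\in\AS$ if and only if $(\lambda_n)$ decays polynomially.
\end{prop}

\begin{proof}
(i) We may assume that $I_d\ne\emptyset$. Because the supports are disjoint, omitting the terms with $|\lambda_n|\le\varepsilon/2$ causes an error of at most $\varepsilon/2$. At most $2^{d-1}$ terms remain. By Lemma \ref{lem:calc}(ii), it suffices to approximate each of them within $2^{-d}\varepsilon$ in the norm $\|\cdot\|$, using $(2d\log(e/\varepsilon))^Cn$ parameters for the $n$-th term. Let $\eta$ be a sufficiently small constant multiple of $2^{-d}\varepsilon$.

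We start with $h_{d,n}$. With $\delta(u)=\min\{|u|,|u-1|,1\}$ we have
\[
\beta(z):=\sum_{a\in\{0,1\}^{2k}}\varphi(z-a)=\Bigl(1-16\sum_{i=1}^{2k}\delta(z_i)^2\Bigr)_+^3.
\]
Lemmas \ref{lem:calc} and \ref{lem:prod} approximate $\beta$ uniformly on $\R^{2k}$ within $\eta$ at cost $(2d\log(e/\varepsilon))^C$. Let $S(z)_i$ be the truncation of $2z_i-\frac12$ to $[0,1]$. Then $S(z)=a$ whenever $a\in\{0,1\}^{2k}$ and $|z-a|\le\frac14$. By Lemma \ref{lem:hier} there is a $[0,1]$-valued ANN $\psi$ of size at most $Cd^Cn$ which agrees on $\{0,1\}^{2k}$ with the indicator of $\{\zeta_{k,n}\}\times A_{k,n}$; one additional unit tests the label. We then have
\[
h_{d,n}=\min\{\beta,\psi\circ S\}.
\]
This gives a uniform approximation of $h_{d,n}$ within $\eta$, which we truncate to $[0,1]$.

For the remaining terms we have $p_n\ge\varepsilon/C$. Reduce $\theta_n$ modulo $2\pi$ and absorb it in a bounded shift of $\xi$. Lemma \ref{lem:prod} then approximates the cosine within $\eta$ on $\{|\xi|\le2/\eta\}$ at cost $(2d\log(e/\varepsilon))^C$. After truncation to $[-1,1]$ the error is at most $\eta v(x)$ everywhere, because $\eta v(x)\ge2$ for $|\xi|>2/\eta$. One approximate multiplication, followed by multiplication with the bounded constant $\lambda_n$, proves (i).

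(ii) Let $\lambda_n\ne0$. Put $k=\max\{k_0,\lceil5\log_2n\rceil\}$ and $d=2k+2$, so that $n\in I_d$. Choose $\xi\in[0,p_n]$ with $\cos(2\pi\xi/p_n+\theta_n)=1$. At the points $x=(\xi,0,\zeta_{k,n},a)$ with $a\in\{0,1\}^k$ we have
\[
F_d(x)=\lambda_n\mathbf 1_{A_{k,n}}(a)\qquad\text{and}\qquad v(x)\le C_0d^{\kappa/2},
\]
where the constant $C_0$ is chosen to be at least $\sup_m|\lambda_m|$. Let $\varepsilon=|\lambda_n|/(3C_0d^{\kappa/2})$, and let $\Psi$ be an ANN with $\|\Psi-F_d\|\le\varepsilon$. At the points above, the truncation of $3\Psi(x)/\lambda_n-1$ to $[0,1]$ equals $\mathbf 1_{A_{k,n}}(a)$. Therefore
\[
n\le\chi(A_{k,n})\le Cd^2\,\cost(F_d,\varepsilon)\le Cd^C|\lambda_n|^{-r}.
\]
Since $d\le C\log(n+2)$, this proves (ii). The last assertion follows from (i) and (ii).
\end{proof}

\subsection{Shear flows}\label{ss:shear}

Let $p\subseteq(0,\infty)$ be bounded and let $0\le a_n\le Cp_n^2$. With the coordinate vectors $e_1,e_2$, define
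\begin{equation}\label{eq:drift}
H_d(\xi,z)=\sum_{n\in I_d}a_n\sin(2\pi\xi/p_n)\,h_{d,n}(z),\qquad f_d(x)=e_1+\partial_\xi H_d(\xi,z)\,e_2.
\end{equation}
If $I_d=\emptyset$, this means $f_d=e_1$. The fields $f_d$ are $C^2$. They are divergence-free because $H_d$ does not depend on $y$. Since the $h_{d,n}$ have disjoint supports, $f_d$ and $Df_d$ are bounded uniformly in $x$ and $d$. In particular, $f$ is admissible. If $a_n\le Cp_n^3$, then $D^2f_d$ is uniformly bounded as well.

Along the flow, $z$ is constant and $\xi$ moves at unit speed. Hence $\Phi^t_d(x)=x+te_1+F^t_d(x)e_2$, where
\begin{equation}\label{eq:shear}
F^t_d(x)=H_d(\xi+t,z)-H_d(\xi,z)=\sum_{n\in I_d}2a_n\sin\Bigl(\frac{\pi t}{p_n}\Bigr)\cos\Bigl(\frac{2\pi\xi+\pi t}{p_n}\Bigr)h_{d,n}(z).
\end{equation}
Lemma \ref{lem:calc} gives $\rho(\Phi^t)=\rho(F^t)$ and $\rho(f)=\rho(\partial_\xi H)$. Proposition \ref{prop:sums} applies to $F^t$ with $\lambda_n=2a_n\sin(\pi t/p_n)$, and to $\partial_\xi H$ with $\lambda_n=2\pi a_n/p_n$.

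\begin{theorem}[Realization of the groups $\Gamma(p)$]\label{thm:real}
Let $p\subseteq(0,\infty)$ be bounded, and let $f$ be given by \eqref{eq:drift} with $a_n=p_n^3$. Then $\TT(f)=\Gamma(p)$.
\end{theorem}

\begin{proof}
By \eqref{eq:T}, \eqref{eq:shear}, and Proposition \ref{prop:sums}, a time $t$ is tractable if and only if $p_n^3\sin(\pi t/p_n)$ decays polynomially. Put $\Delta_n=\dist(t,p_n\Z)\le p_n$. The inequalities $2\langle u\rangle\le|\sin\pi u|\le\pi\langle u\rangle$ give
\[
2\Delta_n^3\le2p_n^2\Delta_n\le p_n^3|\sin(\pi t/p_n)|\le\pi\bigl(\sup\nolimits_mp_m\bigr)^2\Delta_n.
\]
So $t$ is tractable if and only if $(\Delta_n)$ decays polynomially.
\end{proof}

\subsection{Optimality of the Diophantine conditions}\label{ss:opt}

\begin{cor}[Finitely many times]\label{cor:finite}
Let $\alpha_1,\dots,\alpha_m\in\R$. These numbers are simultaneously Diophantine if and only if every admissible drift with $1,\alpha_1,\dots,\alpha_m\in\TT(f)$ belongs to $\AS$.
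\end{cor}

\begin{proof}
By Corollary \ref{cor:converse}, Theorems \ref{thm:structure} and \ref{thm:real}, and Lemma \ref{lem:dim}, the second property is equivalent to the following one: every bounded sequence $p\subseteq(0,\infty)$ with $1,\alpha_1,\dots,\alpha_m\in\Gamma(p)$ decays polynomially.

Assume that $\max_i\langle q\alpha_i\rangle\ge\gamma q^{-\nu}$ for all $q\in\N$, and that $1,\alpha_1,\dots,\alpha_m\in\Gamma(p)$. Then there is a sequence $\delta_n=Cn^{-\eta}$ with $\eta>0$ such that for every $n$ some integers $q,u_1,\dots,u_m$ satisfy
\[
|qp_n-1|\le\delta_n\qquad\text{and}\qquad|u_ip_n-\alpha_i|\le\delta_n.
\]
For large $n$ we have $1\le q\le2/p_n$, and therefore
\[
\gamma(p_n/2)^\nu p_n\le p_n\max_i|q\alpha_i-u_i|\le(1+\max_i|\alpha_i|)\,\delta_n.
\]
Thus $p$ decays polynomially.

Now assume that the numbers are not simultaneously Diophantine. For every $j\in\N$ there is $q\in\N$ with $\max_i\langle q\alpha_i\rangle\le2^{-j-1}q^{-j}$. Then $q_j=2q$ satisfies $\max_i\langle q_j\alpha_i\rangle\le q_j^{-j}$. Put $p_n=1/q_j$ for $n=(4q_j+2)^j$, and $p_n=1/n$ for all other $n$. The inequalities \eqref{eq:index} show that $1,\alpha_1,\dots,\alpha_m$ lie within $n^{-1/4}$ of $p_n\Z$ for every $n$. They also show that $p_n\ge n^{-1/j}$ for $n=(4q_j+2)^j$. Hence $p$ does not decay polynomially.
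\end{proof}

By \eqref{eq:scale}, Corollary \ref{cor:finite} gives Theorem \ref{thm:main}(iii) for arbitrary $t_0\neq0$.

\begin{prop}[Lower bound for the rate of the drift]\label{prop:sharp}
For every irrational $\alpha$ and every $r\in(0,\infty)$ there is an admissible drift which satisfies \eqref{eq:snap} and $\rho(f)\ge(\mu(\alpha)+1)r$.
\end{prop}

\begin{proof}
Choose integers $q_j\to\infty$ along which the upper limit in the definition of $\mu(\alpha)$ is attained. Put
\[
n_j=\bigl\lceil(q_j^2/\langle q_j\alpha\rangle)^r\bigr\rceil,\qquad\text{so that}\qquad\frac{\log n_j}{\log q_j}\longrightarrow(\mu(\alpha)+1)r.
\]
After passing to a subsequence we may assume that $n_{j+1}\ge2n_j$. Define $f$ by \eqref{eq:drift} with $p_{n_j}=1/q_j$ and $a_{n_j}=q_j^{-2}$, and with $p_n=1$ and $a_n=0$ for all other $n$.

By \eqref{eq:shear}, the maps $\Phi^{\pm1}_d$ are translations, so $\rho(\Phi^{\pm1})=0$. The nonzero coefficients of $F^{\pm\alpha}$ satisfy $|\lambda_{n_j}|\le2\pi q_j^{-2}\langle q_j\alpha\rangle$. If $|\lambda_{n_j}|>\varepsilon/2$, then $n_j\le1+(4\pi/\varepsilon)^r$. Since $n_{j+1}\ge2n_j$, the sum of all such $n_j$ is at most twice this bound. Proposition \ref{prop:sums}(i) gives $\rho(\Phi^{\pm\alpha})\le r$, which proves \eqref{eq:snap}.

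The nonzero coefficients of $\partial_\xi H$ are $2\pi/q_j$. If $\rho(f)<r'<\infty$, then Proposition \ref{prop:sums}(ii) yields
\[
n_j\le Cq_j^{r'}(\log(n_j+2))^C.
\]
Taking logarithms and letting $j\to\infty$ gives $(\mu(\alpha)+1)r\le r'$. Hence $\rho(f)\ge(\mu(\alpha)+1)r$, also when $\mu(\alpha)=\infty$.
\end{proof}

\end{document}
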